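# The Price of True Inequality Constraints in Scalar and Cubic Spline Kalman-Bucy Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bounds on the state are added to a Kalman-Bucy smoother in the expectation that correct information improves the estimate. We ask how badly this can fail at a given time point. The model is affine, its Gaussian noise is correctly specified, and the bounds are true, with distances from the state that are independent of the noise. For a scalar state, with arbitrary time varying coefficients and bounds, the constrained maximum likelihood filter never has a larger mean square error than the Kalman filter. The constrained smoother can be worse than the unconstrained one, and the sharp factor is $3/2$. We also find the sharp bound for every tail probability. If the scalar state sequence is instead conditioned on fixed bounds, the sharp ratios of posterior mean square error to Kalman variance are $2$ for the filter and $3$ for the smoother. Finally we treat the equally spaced cubic spline model, with a weak initial estimate and a bandwidth between the sample spacing and the record length. Position bounds then cost at most an absolute constant factor. A one-sided velocity bound that is attained at all times slows the average mean square position error from order $N^{-3/4}$ to order $N^{-1/2}$ when a fixed interval is sampled at $N$ points.

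*Key words:* Kalman smoother; inequality constraints; mean square error; taut string; concave majorant.

## 1 Introduction

Consider the affine state space model

$$x_k=G_kx_{k-1}+u_k+w_k\quad,\quad z_k=H_kx_k+v_k \tag{1}$$

for $k=1,\ldots,N$. The states $x_k\in\mathbf R^n$ are to be estimated from the inputs $u_k$ and the measurements $z_k$. We set $G_1=0$, so that $u_1$ is the initial estimate. The noises are independent, with

$$w_k\sim\mathbf N(0,Q_k)\quad,\quad v_k\sim\mathbf N(0,R_k) \tag{2}$$

and all $Q_k$, $R_k$ are positive definite. We are also given componentwise bounds, any of which may be infinite:

$$\underline x_k\le x_k\le\overline x_k . \tag{3}$$

Bell, Burke and Pillonetto [3] maximize the likelihood subject to such constraints by an interior point method whose steps have the cost of an ordinary smoother; see [2] for later developments. In their simulations the constrained estimate is visibly closer to the truth. This raises a question. Does a true bound always reduce the mean square error at a given time, and if not, how large can the increase be?

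For true linear equality constraints the error covariance decreases [17]. For inequalities, the elementary projection argument controls only a weighted sum over the whole trajectory. At a single time it allows an increase by the factor $nN$.

The statistical literature contains results in both directions. Isotonic regression of independent normal means improves every coordinate, in mean square [12] and in distribution [11]. This fails for tree orders [13], and for linear combinations of five or more independent nonnegative means [16]. Recent work studies the choice of projection metric [8] and shows that a tighter true constraint can raise the risk [1]. The errors of a smoother are strongly correlated, and we know of no earlier pointwise bound for them that is uniform in the horizon, the model and the constraints.

Section 2 expresses the constrained error as the projection of a Gaussian vector onto a box. For $n=1$ this projection is a taut string in a tube around Brownian motion (Section 3); see [6,14] for other uses of taut strings. A reflection coupling shows that no tube is worse than a one-sided tube whose wall is the Brownian path itself. This yields the factor $3/2$ (Section 4). The extremal law is known: it is that of the gap between Brownian motion and its concave majorant [9], [15, Proposition 1.2]. Our contribution is that it dominates the error for every scalar model and all one-sided or two-sided bounds. Section 5 treats a state sequence that is conditioned on (3). A random walk example shows that all the scalar bounds are sharp (Section 6). Section 7 considers the two dimensional spline model of [3], where position bounds and velocity bounds behave very differently.

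## 2 The Error Problem

Up to a constant, the negative log likelihood of a state sequence is

$$S(x)=\frac12\sum_{k=1}^N\Big(\|x_k-G_kx_{k-1}-u_k\|^2_{Q_k^{-1}}+\|z_k-H_kx_k\|^2_{R_k^{-1}}\Big)$$

where $\|w\|_M^2=w^{\mathrm T}Mw$. Its Hessian $C$ is block tridiagonal and positive definite. Let $x^f$ be the free minimizer of $S$ and $x^c$ its minimizer subject to (3). The last block $x^c_N$ is the constrained filter estimate. From now on $x$ is the true sequence, and

$$e=x^f-x\quad,\quad y=x^c-x .$$

Fixed inputs, fixed finite bounds and Gaussian noise are incompatible, as observed in [3, Remark 1]. The following assumption removes the conflict while keeping (1)-(3) exact. A second resolution is treated in Section 5.

**Assumption 1** *Equations (1) and (2) hold. The slacks $a_k=x_k-\underline x_k$ and $b_k=\overline x_k-x_k$ are nonnegative, and the collection of all slacks is independent of the noises.*

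**Remark 2** *The main example is navigation with measured inputs. The trajectory is fixed and satisfies (3), and $u_k=x_k-G_kx_{k-1}-w_k$ is reported by a noisy odometer or accelerometer. Then $x^c$ is a constrained maximum likelihood estimate in the usual sense. In another example the inputs are fixed, and the bounds come from a separate sensor with bounded errors.*

By conditioning on the slacks we may treat them as constants. The random vector $\xi=-\nabla S(x)$ satisfies, for every sequence $f$,

$$\xi^{\mathrm T}f=\sum_k\big[v_k^{\mathrm T}R_k^{-1}H_kf_k-w_k^{\mathrm T}Q_k^{-1}(f_k-G_kf_{k-1})\big].$$

This has variance $f^{\mathrm T}Cf$. Hence $\xi\sim\mathbf N(0,C)$, $e=C^{-1}\xi\sim\mathbf N(0,C^{-1})$, and $y$ solves

$$\begin{array}{ll}\text{minimize}&\frac12(y-e)^{\mathrm T}C(y-e)\\ \text{subject to}&-a_k\le y_k\le b_k\quad(k=1,\ldots,N).\end{array} \tag{4}$$

The box contains zero, so $\|y\|_C\le\|e\|_C$. Since $\mathbf E\|e\|_C^2=nN$, this gives the factor $nN$ mentioned above.

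## 3 The Taut String Sub-problem

In Sections 3-6 we take $n=1$ and write $\sigma_k^2=(C^{-1})_{kk}$ for the variance reported by the unconstrained smoother.

Fix $k$. Problem (4) splits wherever an entry $C_{j,j-1}$ vanishes. Keeping only the piece that contains $k$, we may assume that none does. Completing squares from the last index gives

$$f^{\mathrm T}Cf=\sum_j(f_j-\beta_jf_{j-1})^2/d_j$$

with $f_0=0$, $d_j>0$, and $\beta_j\ne0$ for $j>1$. Define $\psi_j$ and $\tau_j$ by

$$\psi_k=\sigma_k\ ,\quad\psi_j=\beta_j\psi_{j-1}\ (j>1)\ ,\quad\tau_0=0\ ,\quad\tau_j-\tau_{j-1}=d_j/\psi_j^2 .$$

The sequence $e_j/\psi_j$ has independent increments, so we can represent it as $W(\tau_j)$ for a standard Brownian motion $W$. Note that $\tau_k=1$. With $\eta_0=0$, the scaled errors $\eta_j=y_j/\psi_j$ minimize

$$\frac12\sum_j\frac{[\eta_j-\eta_{j-1}-W(\tau_j)+W(\tau_{j-1})]^2}{\tau_j-\tau_{j-1}} \tag{5}$$

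over a product of closed intervals, each containing zero.

Fixing $\eta_k$ separates (5) into a past arm and a future arm, both of the following form. We are given times $0=r_0<\cdots<r_m$, closed intervals $D_1,\ldots,D_m$ containing zero, and a standard Brownian motion $B$. Define

$$s_i=\frac{\eta_i-\eta_{i-1}-B(r_i)+B(r_{i-1})}{r_i-r_{i-1}},$$

$$V(c)=\min\Big\{\frac12\sum_{i=1}^m(r_i-r_{i-1})s_i^2\ \Big|\ \eta_0=c,\ \eta_i\in D_i\Big\}.$$

The function $V$ is a Moreau envelope, so it is convex and differentiable. The function $s(c)=-V'(c)$ is nonincreasing and equals the optimal $s_1$. With $s_{m+1}=0$, the partial derivative of the objective with respect to $\eta_i$ is $s_i-s_{i+1}$. Thus at the minimizer

$$s_i>s_{i+1}\quad\Longrightarrow\quad\eta_i=\inf D_i . \tag{6}$$

The next lemma bounds the sum of an upper and a lower tail probability by a single crossing probability that does not involve the intervals.

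**Lemma 3** *Let $c>0$, $p\ge p'$, $|p|=|p'|$ and $\gamma=\max(-p,p')$. Suppose that $D_m=\{0\}$ or that $p\ge0\ge p'$. Then*

$$\Pr[s(c)>p]+\Pr[s(-c)<p']\le\Pr\Big[\inf_{0<r\le r_m}\frac{c+B(r)}r\le\gamma\Big].$$

**Proof:** Say that a path $\ell$ *exits downward after time* $\theta$ if there is an index $i$ with $r_i>\theta$ such that

$$\ell(r_i)<\inf D_i\quad\text{and}\quad\ell(r_j)\le\sup D_j\ \text{ whenever }\theta<r_j\le r_i .$$

Upward exit is defined symmetrically. If $\ell\ge\ell'$ after time $\theta$, it is impossible that $\ell$ exits downward while $\ell'$ exits upward. To see this, compare the paths at the earlier of the two exit indices.

Now take $\ell(r)=c+pr+B(r)$ and $\ell'(r)=-c+p'r+B(r)$. Suppose $s(c)>p$, and let $i\le m$ be the largest index for which $s_1,\ldots,s_i$ all exceed $p$. Summing these inequalities gives $\eta_j>\ell(r_j)$ for $1\le j\le i$.

We also have $\eta_i=\inf D_i$. For $i<m$ this follows from (6). For $i=m$, either $D_m=\{0\}$, or $s_m>p\ge0=s_{m+1}$ and (6) applies again. Hence $\ell$ exits downward after time $0$. Symmetrically, $s(-c)<p'$ implies that $\ell'$ exits upward after time $0$.

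Every $D_i$ contains zero, so each path must hit zero before making such an exit. Let $\alpha(\theta)$ be the probability that Brownian motion with drift $p$, started from zero at time $\theta$, exits downward after $\theta$. Let $\alpha'(\theta)$ be the corresponding probability for drift $p'$ and upward exit. Driving both motions by the same noise and using the first paragraph, we obtain $\alpha+\alpha'\le1$.

The first zeros of $\ell$ and $\ell'$ have the possibly defective densities $\kappa(\theta)\exp(-cp)$ and $\kappa(\theta)\exp(cp')$, where

$$\kappa(\theta)=\frac c{\sqrt{2\pi\theta^3}}\exp\Big(-\frac{c^2}{2\theta}-\frac{p^2\theta}2\Big);$$

see [10, Section 3.5]. By the strong Markov property, the sum in the lemma is at most

$$\int_0^{r_m}\kappa(\theta)\big[\exp(-cp)\alpha(\theta)+\exp(cp')\alpha'(\theta)\big]\,\mathbf d\theta\le\exp(c\gamma)\int_0^{r_m}\kappa(\theta)\,\mathbf d\theta .$$

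Since $\gamma^2=p^2$, the right side is the probability that $c-\gamma r+B(r)$ reaches zero by time $r_m$. □

## 4 The Scalar Error Bound

Let $\varphi$ be the standard normal density and $\bar\Phi$ its upper tail. Define

$$\Psi(c)=2(1-c^2)\bar\Phi(c)+2c\,\varphi(c)\qquad(c\ge0).$$

Then $\Psi(0)=1$ and $-\Psi'(c)=4c\bar\Phi(c)$. So $\Psi$ is the tail of a distribution whose second moment is

$$\int_0^\infty4c^3\bar\Phi(c)\,\mathbf dc=\int_0^\infty c^4\varphi(c)\,\mathbf dc=\frac32 . \tag{7}$$

The processes $B_-(r)=W(1-r)-W(1)$ on $[0,1]$ and $B_+(r)=W(1+r)-W(1)$ on $[0,\infty)$ are independent standard Brownian motions. For $c>0$ put

$$X_-=\inf_{0<r\le1}\frac{c+B_-(r)}r\quad,\quad X_+=\inf_{r>0}\frac{c+B_+(r)}r . \tag{8}$$

**Lemma 4** *The sum $X_-+X_+$ has a continuous distribution, $\Pr[X_-+X_+\le0]=\Psi(c)$, and $\Pr[X_-\le0]=2\bar\Phi(c)$.*

**Proof:** The last formula is the reflection principle. By time inversion, $X_-$ and $X_+$ are the infima, over $[1,\infty)$ and $(0,\infty)$ respectively, of independent Brownian motions with drift $c$. The overall infimum of such a motion is minus an exponential variable of rate $2c$.

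Thus $X_-+X_+$ has the law of $c+Z-E/(2c)$, where $Z$ is standard normal and $E$ is an independent sum of two independent unit exponentials. We have $\Pr[E>t]=(1+t)\exp(-t)$ and $\varphi(t-c)\exp(-2ct)=\varphi(t+c)$. Therefore

$$\Pr[X_-+X_+\le0]=\bar\Phi(c)+\int_0^\infty(1+2ct)\varphi(t+c)\,\mathbf dt=\Psi(c).\qquad\square$$

**Theorem 5** *Suppose that $n=1$ and Assumption 1 holds. For every $N$, every $k$ and every $c>0$,*

$$\Pr\big[|x_k^c-x_k|>c\sigma_k\big]\le\Psi(c)\quad,\quad\mathbf E(x_k^c-x_k)^2\le\tfrac32\sigma_k^2 .$$

*Suppose in addition that no bound is imposed after time $k$, or that none is imposed before time $k$. This includes the filter, $k=N$. Then*

$$\Pr\big[|x_k^c-x_k|>c\sigma_k\big]\le2\bar\Phi(c)\quad,\quad\mathbf E(x_k^c-x_k)^2\le\sigma_k^2 .$$

**Proof:** The past arm of (5) has times $r_i=1-\tau_{k-i}$ and noise $B_-$. Its last time is $1$ and its last interval is $\{0\}$, because $\eta_0=0$ in (5). The future arm has times $r_i=\tau_{k+i}-1$ and noise $B_+$. Denote their value functions by $V_\pm$ and put $s_\pm=-V_\pm'$, with $V_+=0$ if the future arm is empty. The two arms are independent.

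The error $\eta_k=y_k/\sigma_k$ is the unique minimizer of $V_-+V_+$ over an interval containing zero. By convexity,

$$\begin{aligned}\eta_k>c&\quad\Longrightarrow\quad s_-(c)>-s_+(c),\\ \eta_k<-c&\quad\Longrightarrow\quad s_-(-c)<-s_+(-c).\end{aligned}$$

The interval $[-s_+(-c),-s_+(c)]$ is nonempty because $s_+$ is nonincreasing. Let $p$ be its point nearest to zero, so that

$$|p|=\max[\,s_+(c),\,-s_+(-c),\,0\,].$$

Then $|\eta_k|>c$ implies $s_-(c)>p$ or $s_-(-c)<p$. Condition on $B_+$, which determines $p$, and apply Lemma 3 to the past arm with $p'=p$. This gives

$$\Pr[|\eta_k|>c]\le\Pr[X_-\le|p|\,]. \tag{9}$$

Next apply Lemma 3 to the future arm with the pair $(q,-q)$, where $q\ge0$:

$$\Pr[|p|>q]\le\Pr[s_+(c)>q]+\Pr[s_+(-c)<-q]\le\Pr[-X_+\ge q].$$

So $|p|$ is stochastically smaller than $-X_+$, and both are independent of $X_-$. By Lemma 4, the right side of (9) is at most $\Psi(c)$. The moment bound follows from (7).

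If there are no bounds after time $k$, then $V_+=0$ and $p=0$, and (9) gives $2\bar\Phi(c)$. If there are none before time $k$, reverse the order of the indices in (4). □

Since $\Psi(2.2)<0.05$, the interval $x_k^c\pm2.2\,\sigma_k$ has coverage at least $95\%$ under the hypotheses of Theorem 5, whichever bounds are active.

## 5 The Conditioned Model

A second way to reconcile (1)-(3), in the spirit of the truncation suggested in [3, Remark 1], is to fix the inputs and bounds and to condition the whole Gaussian state sequence on (3). The posterior density is then proportional to $\exp(-S)$ on the box, and $x^c$ is its mode. We compare the error with the same nominal variance $\sigma_k^2$, although this is no longer the actual mean square error of $x^f$.

Let $\chi_d$ denote the length of a standard normal vector in $\mathbf R^d$. The laws of $\chi_2$ and $\chi_3$ are the classical marginals of Brownian motion conditioned to stay positive up to the present and for all time, respectively. They are extremal here.

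**Theorem 6** *Suppose that $n=1$ and $\underline x_j<\overline x_j$ for all $j$. In the conditioned model, for all data $z$, every $k$ and every $c>0$,*

$$\Pr\big[|x_k^c-x_k|>c\sigma_k\mid z\big]\le\Pr[\chi_3>c]\quad,\quad\mathbf E\big[(x_k^c-x_k)^2\mid z\big]\le3\sigma_k^2 .$$

*For $k=N$ the same holds with $\chi_2$ and $2\sigma_N^2$.*

**Proof:** Let $\lambda=\nabla S(x^c)$. Optimality gives $\lambda_j(x_j-x_j^c)\ge0$ on the box. So the posterior density of the variables $\zeta_j=(x_j-x_j^c)/\sigma_j$ is proportional to a centered Gaussian Markov density with standard marginals, multiplied by $\prod_j\omega_j(\zeta_j)$. Here $\omega_j(t)$ is $\exp(-|\lambda_j\sigma_jt|)$ times the indicator of an interval containing zero.

Let $\mathcal G$ be the class of bounded functions $g\ge0$ for which $g(t)/|t|$ is nonincreasing in $|t|$ on each open half line. It contains the nonnegative constants. It is preserved by multiplication by $\omega_j$ and by the substitution $t\mapsto\rho t$.

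It is also preserved by convolution with the $\mathbf N(0,s^2)$ density $\varphi_s$. Indeed, for $t>0$,

$$\begin{aligned}\frac{(g*\varphi_s)(t)}t={}&\int_0^\infty\frac{g(r)}r\cdot\frac rt\,[\varphi_s(r-t)-\varphi_s(r+t)]\,\mathbf dr\\&+\frac1t\int_0^\infty[g(r)+g(-r)]\,\varphi_s(r+t)\,\mathbf dr .\end{aligned}$$

The second term is nonincreasing in $t$. The first is the mean of $g(r)/r$ when $r$ is the length of a $\mathbf N((t,0,0),s^2I_3)$ vector. That length increases stochastically with $t$, so the first term is nonincreasing too. Negative $t$ is symmetric.

By the Markov property, the posterior density of $\zeta_k$ is proportional to $\varphi\,\omega_k\,g_-g_+$. Here $g_-(t)$ and $g_+(t)$ are the Gaussian conditional means of $\prod_{j<k}\omega_j$ and $\prod_{j>k}\omega_j$ given $\zeta_k=t$. Each is obtained from the constant $1$ by the operations above, so $g_\pm\in\mathcal G$.

Consequently the density of $|\zeta_k|$, divided by $t^2\varphi(t)$, is nonincreasing. A nonincreasing likelihood ratio implies that $|\zeta_k|$ is stochastically smaller than $\chi_3$. For $k=N$ we have $g_+=1$, and we divide by $t\varphi(t)$ instead. □

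## 6 Random Walk Example

Fix $0<\rho<1$ and consider a directly measured random walk: $H_j=1$ for all $j$, $G_j=1$ for $j>1$, and

$$Q_j=\frac{1-\rho^2}\rho\ \ (j>1),\quad R_j=\frac{1+\rho}{1-\rho}\ \ (j<N),\quad Q_1=\frac{1+\rho}\rho,\quad R_N=1+\rho .$$

The matrix $(1-\rho^2)C$ has diagonal $(1,1+\rho^2,\ldots,1+\rho^2,1)$ and off-diagonal entries $-\rho$. Hence $(C^{-1})_{ij}=\rho^{|i-j|}$. In the notation of Section 3,

$$\sigma_j=1\quad,\quad\psi_j=\rho^{j-k}\quad,\quad\tau_j=\rho^{2(k-j)} .$$

The only constraints are $x_j\ge0$.

**Theorem 7** *None of the tail bounds in Theorems 5 and 6 can be lowered, for any $c>0$. The constants $3/2$, $1$, $3$ and $2$ are best possible.*

**Proof:** The bounds $2\bar\Phi(c)$ and $\sigma_k^2$ are attained when there are no constraints. For the others, fix $\beta>1$, take $N=2k-1$, and choose $\rho$ so that $\tau_N=\beta$. As $k\to\infty$ the times $\tau_j$ become dense in $[1/\beta,\beta]$. We let $k\to\infty$ and then $\beta\to\infty$. By Fatou's lemma it suffices to treat the tails.

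For Theorem 5, let the true sequence be zero, with measured inputs as in Remark 2. There are no upper bounds, so the optimality conditions for (5) say that $\eta_j-W(\tau_j)$ is a concave function of $\tau_j$. It is at least $-W(\tau_j)$. For $i<k<j$, $r=1-\tau_i$ and $r'=\tau_j-1$, concavity gives

$$\eta_k\ge-\frac{r'B_-(r)+rB_+(r')}{r+r'} .$$

The right side exceeds $c$ exactly when

$$\frac{c+B_-(r)}r+\frac{c+B_+(r')}{r'}<0 .$$

By path continuity and (8), the iterated lower limit of $\Pr[\eta_k>c]$ is at least $\Pr[X_-+X_+<0]=\Psi(c)$.

For Theorem 6, take $u=0$ and $z=0$, so that $x^c=0$. The posterior law of $x_k$ is that of $W(1)$ given $W(\tau_j)\ge0$ for all $j$. As $k\to\infty$ it converges to the law of $W(1)$ given $W\ge0$ on $[1/\beta,\beta]$. By time inversion and the reflection principle, this law has density proportional to

$$\varphi(t)\big[1-2\bar\Phi(t/\sqrt{\beta-1})\big]^2\qquad(t>0).$$

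It converges to the law of $\chi_3$ as $\beta\to\infty$. With the same $\rho$ and $N=k$, the bracket appears to the first power and the limit is $\chi_2$. □

## 7 Smoothing Spline Example

We now take the model of [3, Section 8], with inputs allowed as in (1). The state consists of a velocity $x_{1,k}$ and a position $x_{2,k}$. The position is measured with constant variance $R$, and for $k>1$

$$G_k=\begin{pmatrix}1&0\\\Delta t&1\end{pmatrix}\quad,\quad Q_k=\begin{pmatrix}\Delta t&\Delta t^2/2\\\Delta t^2/2&\Delta t^3/3\end{pmatrix}.$$

Let $T=(N-1)\Delta t$ be the record length and $h=(R\Delta t)^{1/4}$ the bandwidth of the smoother. We assume

$$\Delta t\le h\le T\quad,\quad Q_1\succeq\mathrm{diag}(h,h^3). \tag{10}$$

The parameter values used in [3] satisfy (10).

Below, $K$ denotes a positive absolute constant that may change between occurrences, and $\asymp$ means equality up to such constants. We show in the Appendix that (10) implies, for every $k$,

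$$\mathbf E(x^f_{2,k}-x_{2,k})^2\asymp h^3 . \tag{11}$$

**Theorem 8** *Suppose that Assumption 1 and (10) hold and that only the position is constrained. Then, for arbitrary one-sided or two-sided bounds and every $k$,*

$$\mathbf E(x^c_{2,k}-x_{2,k})^2\le K\,\mathbf E(x^f_{2,k}-x_{2,k})^2 .$$

**Theorem 9** *Suppose that Assumption 1 and (10) hold, that $T\Delta t\le h^2$, and that the only constraints are lower bounds on the velocity. Then*

$$\frac1N\sum_{k=1}^N\mathbf E(x^c_{2,k}-x_{2,k})^2\le Kh^2T .$$

*If also $T\ge Kh$ and the true velocity equals its bound at every time, then the left side is at least $h^2T/K$.*

Both theorems are proved in the Appendix. Under the hypotheses of Theorem 9, the worst case price of a velocity bound has exact order $T/h$.

As an illustration, take a stationary vehicle that carries a noisy accelerometer and is known not to reverse. Fix $T$, $R$ and $Q_1$, and let $N\to\infty$. All the hypotheses then hold for large $N$. The average mean square position error has order $N^{-3/4}$ if the true constraint is ignored, and order $N^{-1/2}$ if it is imposed.

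## 8 Conclusions

Under Assumption 1, true bounds never harm the scalar maximum likelihood filter. They can raise the mean square error of the scalar smoother by up to one half. With two state variables no such constant exists: in the spline model of Section 7, a velocity bound can change the rate of convergence, although position bounds cannot slow it.

Clipping each component of $x^f$ to its bounds, a simple case of estimate projection [8,18], never increases any component of the error. In the first example of Section 6 its mean square error is $1/2$, against a limit of $3/2$ for maximum likelihood.

These results do not contradict the simulations in [3]. There the true trajectory is smooth and no noise enters through the inputs, so Assumption 1 does not hold. We have not determined the best constant in Theorem 8, and nonlinear models are not covered.

## Appendix

**Scaling and proof of (11):** Measure time, velocity and position in the units $h$, $h^{1/2}$ and $h^{3/2}$. The spacing becomes $\delta=\Delta t/h\le1$, the record length $L=T/h\ge1$, the measurement variance $1/\delta$, and the initial precision a matrix $\Pi\preceq I$. Put $t_j=(j-1)\delta$.

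Identify a sequence of velocities and positions with the $C^1$ piecewise cubic that has these derivatives and values at the $t_j$. Call this space $\mathcal S$. For $f,g\in H^2(0,L)$ define $J(f)=(f'(0),f(0))^{\mathrm T}$ and

$$\langle f,g\rangle=\int_0^Lf''g''+\delta\sum_jf(t_j)g(t_j)+J(f)^{\mathrm T}\Pi J(g).$$

For $f\in\mathcal S$, the integral of $(f'')^2$ over $[t_{j-1},t_j]$ is

$$\frac{[f'(t_j)-f'(t_{j-1})]^2}\delta+\frac{12}{\delta^3}\Big[f(t_j)-f(t_{j-1})-\delta\,\frac{f'(t_j)+f'(t_{j-1})}2\Big]^2 . \tag{12}$$

This equals the squared dynamics residual in the norm $Q_j^{-1}$. So on $\mathcal S$ the form $\langle\cdot,\cdot\rangle$ is that of $C$. Matching covariances, we may represent $\xi$ as

$$\xi(f)=\int_0^Lf''\,\mathbf dW+\sqrt\delta\sum_j\varepsilon_jf(t_j)+\zeta^{\mathrm T}\Pi^{1/2}J(f), \tag{13}$$

where the Brownian motion $W$ and the standard normal $\varepsilon_j\in\mathbf R$, $\zeta\in\mathbf R^2$ are independent. Integration by parts shows that Hermite interpolation is the orthogonal projection of $H^2$ onto $\mathcal S$ for this form.

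Cut $[0,L]$ at grid points into cells with lengths in $[1,4]$. On a cell $I$, a function $f$ differs from its chord by at most $K\|f''\|_{L^2(I)}$ in the $C^1$ norm. For affine $f$ we have $\delta\sum_{t_j\in I}f(t_j)^2\asymp\|f\|^2_{H^2(I)}$. Summing over the cells gives

$$\langle f,f\rangle\asymp\|f\|_{H^2}^2 . \tag{14}$$

The variance of $e(t_k)$ is $\max_f f(t_k)^2/\langle f,f\rangle$. It is at most $K$ by Sobolev's inequality. It is at least $1/K$, as we see by taking for $f$ a bump of unit width. This proves (11). □

**Proof of Theorem 8:** For a set $A$ of grid times, let $g_A$ minimize $\frac12\langle f,f\rangle-f(t_k)$ over those $f\in H^2$ that vanish on $A$. Then $g_A\in\mathcal S$, and

$$\langle g_A,f\rangle=f(t_k)\quad\text{for all }f\in H^2\text{ vanishing on }A . \tag{15}$$

*Step 1: reduction to equality constraints.* We claim that

$$|y(t_k)|\le\max_A|\xi(g_A)| . \tag{16}$$

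This is a variant of the convex hull property of weighted least squares [4]. The optimality conditions for (4) read $\langle y,f\rangle-\xi(f)=\sum_j\lambda_jf(t_j)$ on $\mathcal S$. Here $\lambda_jy(t_j)\le0$, because the box contains zero.

Let $g$ minimize $\frac12\langle f,f\rangle-f(t_k)$ over the cone $\{f\in\mathcal S:\lambda_jf(t_j)\le0\text{ for all }j\}$. Since $y$ lies in this cone,

$$y(t_k)\le\langle g,y\rangle\le\xi(g).$$

Moreover $g=g_A$ for $A=\{t_j:\lambda_j\ne0,\ g(t_j)=0\}$. Repeating the argument with $-f(t_k)$ in place of $f(t_k)$ proves (16).

*Step 2: decay, uniformly in $A$.* Write $g=g_A$. We use the exponential weight method of [5]. Let $\omega(t)=\exp(\gamma\sqrt{1+(t-t_k)^2})$ with $0<\gamma\le1$, and let $f=\omega g$. We have $|\omega'|,|\omega''|\le2\gamma\omega$, and likewise for $1/\omega$. The product rule and (15) give

$$\langle f,f\rangle-K\gamma\|f\|_{H^2}^2\le\langle f/\omega,\omega f\rangle=\omega(t_k)f(t_k)\le K\|f\|_{H^2}.$$

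By (14), for a small absolute $\gamma$,

$$\|\omega g\|_{H^2}\le K . \tag{17}$$

In particular $|g(t)|+|g'(t)|\le K\exp(-\gamma|t-t_k|)$.

*Step 3: variation of the second derivative.* Put $M=g''$ and $\varrho(t)=1+|t-t_k|$. We show that

$$\int_0^L\varrho\,|M'|\le K . \tag{18}$$

Let $q_j=\mathbf 1_{j=k}-\delta g(t_j)$. Step 2 gives $\sum_j\varrho(t_j)|q_j|\le K$ and $\varrho(0)|J(g)|\le K$. Integrating (15) by parts shows the following.

- $M$ is continuous and piecewise linear, $M(L)=0$, and $|M(0)|\le|J(g)|$.
- At each interior $t_j\notin A$, the slope $M'$ jumps by $q_j$.
- If $L\notin A$ then $|M'(L-)|=|q_N|$. If $0\notin A$ then $|M'(0+)|\le|q_1|+|J(g)|$.

Start from the nodes $A\cup\{0,L\}$, and split every gap longer than $2$ into parts with lengths in $[1,2]$. Call the resulting nodes $p_0<\cdots<p_m$. A gap is *long* if its length is at least $1$, and *short* otherwise. Put

$$\mu_i=|M(p_i)|\quad,\quad F_i=\sum_{p_{i-1}\le t_j\le p_i}|q_j| .$$

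Inside $[p_{i-1},p_i]$ the slope $M'$ varies by at most $F_i$. On that gap, therefore, $M$ is within $F_i$ of its chord, and

$$\int_{p_{i-1}}^{p_i}|M'|\le\mu_{i-1}+\mu_i+2F_i . \tag{19}$$

With undefined terms read as zero, we claim that

$$\mu_i\le\tfrac12\max(\mu_{i-1},\mu_{i+1})+d_i, \tag{20}$$

$$d_i=K\Big(F_i+F_{i+1}+|J(g)|\mathbf 1_{i\le1}+\sum_I\|M\|_{L^2(I)}\Big),$$

where $I$ ranges over the long gaps adjacent to $p_i$. For $i=0$ and $i=m$ this follows from the boundary values of $M$. If $p_i$ is next to a long gap, it follows from the equivalence of norms for the chord on that gap.

In the remaining case both adjacent gaps are short, so $p_{i-1},p_i,p_{i+1}\in A\cup\{0,L\}$. If one of these is an endpoint outside $A$, the boundary values of $M$ and $M'$ give $\mu_i\le d_i$. Otherwise $g$ vanishes at all three nodes, so $M$ is orthogonal to the hat function on them. Writing $l$ and $l'$ for the two gap lengths, we obtain

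$$\big|lM(p_{i-1})+2(l+l')M(p_i)+l'M(p_{i+1})\big|\le3(l+l')\max(F_i,F_{i+1}).$$

This is the usual diagonally dominant relation for cubic splines [7], and it implies (20).

Iterating (20) gives $\mu_i\le2\sum_j2^{-|i-j|}d_j$. Long gaps do not overlap and have length at least $1$, so (17) gives $\sum_j\varrho(p_j)d_j\le K$. Also $\varrho(p_i)\le(1+2|i-j|)\varrho(p_j)$. Hence $\sum_i\varrho(p_i)\mu_i\le K$, and (19) yields (18).

*Step 4: the noise.* Define $Z_0,\ldots,Z_N$ by $Z_k=0$ and $Z_j-Z_{j-1}=\sqrt\delta\,\varepsilon_j$. Integrate the first term of (13) by parts, and sum the second by parts. Steps 2 and 3 give, simultaneously for all $A$,

$$|\xi(g_A)|\le K\Big(\sup_t\frac{|W(t)-W(t_k)|}{\varrho(t)}+\max_j\frac{|Z_j|}{1+\delta|j-k|}+|\zeta|\Big).$$

Apply Doob's inequality on the ranges $|t-t_k|\le2^i$ and $\delta|j-k|\le2^i$ for $i\ge0$. It bounds the second moment of each supremum by $K\sum_i2^i/4^i$. Thus $\mathbf Ey(t_k)^2\le K$ by (16), and (11) completes the proof. □

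**Proof of Theorem 9:** In scaled units the extra hypothesis is $\delta L\le1$. Put

$$\mathcal E^2=\frac1N\sum_j\mathbf Ey(t_j)^2\quad,\quad p=\lceil1/(\delta L)\rceil\quad,\quad\ell=p\delta\in[1/L,2/L].$$

We must compare $\mathcal E^2$ with $L$. Note that $L\le\delta N\le2L$.

*Upper bound.* Extend $W$ to $[0,\infty)$, and let $W_\ell$ be its linear interpolant at the multiples of $\ell$. Let $\kappa$ be piecewise linear on the same mesh. Its value at a mesh point is the maximum of $|W-W_\ell|$ over the adjacent mesh intervals. Then $\kappa\ge|W-W_\ell|$, and Brownian scaling gives

$$\mathbf E\kappa(t)^2\le K\ell\quad,\quad\mathbf E[\kappa'(t)-W_\ell'(t)]^2\le K/\ell .$$

Put $Y(t)=\int_0^t(W-W_\ell+\kappa)$, so that $Y'\ge0$ and $\mathbf EY(t)^2\le KL^2\ell$ on $[0,L]$. Its Hermite interpolant $y_0\in\mathcal S$ is feasible for (4).

For $f\in\mathcal S$, integration by parts on each grid interval gives $\int y_0''f''=\int f''\,\mathbf dY'$. Since $\langle e,f\rangle=\xi(f)$,

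$$\begin{aligned}\langle y_0-e,f\rangle={}&\int_0^Lf''(\kappa'-W_\ell')+\delta\sum_jY(t_j)f(t_j)+J(Y)^{\mathrm T}\Pi J(f)\\&-\sqrt\delta\sum_j\varepsilon_jf(t_j)-\zeta^{\mathrm T}\Pi^{1/2}J(f).\end{aligned}$$

As a functional of $f$, the first line has expected squared norm at most $K(L/\ell+L^3\ell+\ell)\le KL^2$. For the second line the bound is $\delta\sum_j\mathbf Ee(t_j)^2+2\le KL$. The point $y$ is the feasible point nearest to $e$, so

$$\delta\sum_j\mathbf E[y(t_j)-e(t_j)]^2\le\mathbf E\langle y_0-e,y_0-e\rangle\le KL^2 .$$

Together with (11), this gives $\mathcal E^2\le KL$.

*Lower bound.* Now the slacks are zero and $L$ is large. The optimality conditions give $\lambda_j\ge0$, $y'(t_j)\ge0$, and

$$\langle y,f\rangle-\xi(f)=\sum_j\lambda_jf'(t_j)\qquad(f\in\mathcal S). \tag{21}$$

Write $\bar y_j=\mathbf Ey(t_j)$, $\nu_j=\mathbf Ey'(t_j)$ and $\bar\lambda_j=\mathbf E\lambda_j$. We have $\sum_j\mathbf E|y(t_j)|\le N\mathcal E$. We use three kinds of test function in (21), each with $J(f)=0$.

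First let $f$ equal $0$ up to $t_{j-1}$ and $1$ from $t_j$ on, with zero derivative at all grid points. Taking expectations and using (12),

$$\Big|\bar y_j-\bar y_{j-1}-\delta\,\frac{\nu_j+\nu_{j-1}}2\Big|\le\frac{\delta^4N\mathcal E}{12}\le\frac{\delta^3L\mathcal E}6 .$$

These $L/\delta$ errors sum to at most $\mathcal E/6$. Each of the intervals $[0,L/8]$ and $[7L/8,L]$ contains at least $N/8$ grid times, hence one with $|\bar y_j|\le8\mathcal E$. Summing between these two times gives

$$\delta\sum_{L/8<t_j<7L/8}\nu_j\le17\,\mathcal E . \tag{22}$$

Second, by (22) there is a grid time $t_i\in(L/8,L/4]$ with $\nu_i\le K\mathcal E/L$. Take $f(0)=0$ and $f'(t)=\min(t/t_i,1)$, so that $0\le f\le L$. Taking expectations in (21),

$$\sum_{t_j\ge L/4}\bar\lambda_j\le\frac{\nu_i-\nu_1}{t_i}+\delta\sum_j\bar y_jf(t_j)\le KL^2\mathcal E . \tag{23}$$

Third, fix $t_j\in[L/4,L/2]$. Let $f(0)=0$, and let $f'$ be piecewise linear with values $0,1,-1,0$ at $t_j,\ t_j+\ell,\ t_j+2\ell,\ t_j+3\ell$, vanishing outside this window. For large $L$ the window lies in $[L/4,3L/4]$. The function $f$ is supported in the window, and

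$$|f|\le\ell\quad,\quad|f'|\le1\quad,\quad\int(f'')^2=6/\ell .$$

Hence $\mathbf E|\xi(f)|\ge\ell^{-1/2}$. Moreover

$$\int y''f''=\ell^{-1}\big[-y'(t_j)+3y'(t_{j+p})-3y'(t_{j+2p})+y'(t_{j+3p})\big].$$

Solve (21) for $\xi(f)$, take absolute values, and then take expectations. Since $\lambda_i$ and $y'(t_i)$ are nonnegative,

$$\ell^{-1/2}\le\sum_{i=j}^{j+3p}\big(\bar\lambda_i+\delta\ell\,\mathbf E|y(t_i)|\big)+\frac3\ell\sum_{i=0}^3\nu_{j+ip}.$$

Multiply by $\delta$ and sum over the admissible $j$, of which there are at least $L/(5\delta)$. Each index lies in at most $4\ell/\delta$ windows. By (22) and (23),

$$\frac L{5\sqrt\ell}\le4\ell\,(KL^2+2\ell L)\,\mathcal E+\frac{204}\ell\,\mathcal E\le KL\,\mathcal E .$$

Therefore $\mathcal E^2\ge L/K$. Multiplying by $h^3$ restores the original units. □
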